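\documentclass[journal, letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rdet}{R_{\mathrm{det}}}

\begin{document}

\title{Virtual Service Embedding under Non-Decreasing Load:\\
Provable Guarantees Below Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharing virtual machines among services lowers the cost of a layered
edge-cloud network, but the sharing must be decided online and must respect
latency targets. Einziger, Scalosub, Chiasserini and Malandrino gave an
asymptotically 2-competitive algorithm for this problem. They assume a
non-decreasing load, a known minimum request load, and a prescribed division
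of each target among the functions of a service. We lower the asymptotic ratio
under the same assumptions. Our algorithm, Lift, places some jobs on a more
expensive layer than they need. Its randomized version is 1.89-competitive on
every network against an oblivious adversary, while no randomized algorithm
achieves 1.763 on all networks. Its deterministic version attains
$2-(6/13+o(1))2^{-L}$ on every network with $L$ layers, while on some such
networks no deterministic algorithm beats $2-(1/2+o(1))2^{-L}$. The lower
bounds use unboundedly many distinct latency targets. For a fixed finite
catalog of services we obtain a deterministic ratio below 1.6911, which also
holds when the algorithm and the optimum may divide the targets freely.
\end{abstract}

\section{Introduction}\label{sec:intro}

A network service consists of virtual network functions (VNFs), which run on
virtual machines (VMs) somewhere between the edge and the cloud. For each new
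request, an orchestrator chooses a network layer, decides which running VMs to
reuse, and scales their speed to meet a latency target. It does so without
knowing which requests will follow.

Einziger et al.~\cite{reshare} modeled this task and proposed the REShare
algorithm. Their main theorem states that REShare is asymptotically
2-competitive when requests never leave. To our knowledge, no better ratio was
known for their model. REShare balances two kinds of waste, namely mixing
dissimilar delay constraints on a VM and packing VMs loosely. It always uses
the cheapest layer that is feasible for a request.

The choice of layer causes a third kind of waste. A job placed on its cheapest
layer cannot share a VM with a later job that must run closer to the edge.
When neighboring layers have similar costs, this alone can lose a factor close
to~2. We show how far paying for a lower layer in advance reduces the loss.

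Our contributions all concern a non-decreasing load and asymptotic ratios.
The first three keep the assumptions and the benchmark of~\cite{reshare}:
\begin{itemize}
\item we give a randomized algorithm that is 1.89-competitive on every
network, against an oblivious adversary, and prove that 1.763 cannot be
achieved on all networks;
\item we show that the best deterministic ratio that holds for all $L$-layer
networks is $2-\Theta(2^{-L})$, with the coefficient of $2^{-L}$
asymptotically between $6/13$ and $1/2$;
\item we bound the best deterministic ratio of each individual network from
both sides. The bounds often coincide: both equal $7/4$ for the four-layer
network evaluated in~\cite{reshare};
\item when the services form a fixed finite catalog, we give a deterministic
ratio below 1.6911. This ratio also holds when the algorithm and the optimum
are freed from the prescribed division of the latency target.
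\end{itemize}
The lower bounds require that the number of distinct latency targets be
unbounded.

Sec.~\ref{sec:model} recalls the model and Sec.~\ref{sec:approach} outlines
the results. Secs.~\ref{sec:clift} and~\ref{sec:lift} develop the algorithm,
and Sec.~\ref{sec:lower} proves the lower bounds. Sec.~\ref{sec:catalog}
treats finite catalogs. Numerical values, related work and open questions
follow in Secs.~\ref{sec:num}--\ref{sec:concl}.

\begin{table}[t]
\centering
\caption{Table of notation}
\begin{tabular}{|c|l|}
\hline
Symbol & Description\\ \hline\hline
$L$, $d_\ell$ & number of layers, forwarding latency to layer $\ell$\\ \hline
$\bar\mu$, $\mu_b$ & maximum speed, speed of VM $b$\\ \hline
$\kappa_f^\ell$, $\kappa_p^\ell$ & fixed and proportional cost at layer $\ell$\\ \hline
$\kappa^\ell$ & cost of a full-speed VM at layer $\ell$\\ \hline
$\lambda_r$, $D_r$ & load and latency target of request $r$\\ \hline
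$w_j$, $m_j$, $\ell_j$ & work, margin and top layer of job $j$\\ \hline
$c_j$ & cost of a full-speed VM at layer $\ell_j$\\ \hline
$w_0$ & lower bound on the work of a job\\ \hline
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}

We use the model of~\cite{reshare}, with requests of unlimited duration.

{\bf Services.}
There is a finite set $\Vc$ of VNFs, where $v\in\Vc$ has complexity
$\theta_v>0$. A request $r$ specifies a nonempty set $\Vc_r\subseteq\Vc$, a
latency target $D_r$, and a load $\lambda_r\ge\lambda_{\min}$. The bound
$\lambda_{\min}>0$ is known. The request consists of one \emph{job} $(r,v)$
for each $v\in\Vc_r$. The guarantees of~\cite{reshare} do not depend on the
number of different services, and we leave that number unrestricted except in
Sec.~\ref{sec:catalog}.

{\bf Network system.}
Layers are numbered $0,\dots,L-1$ from the edge to the cloud and have
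forwarding latencies $d_0<\dots<d_{L-1}$. The nodes of a layer are
interchangeable and can host any number of VMs. A VM $b$ stays on one layer
$\ell(b)$ and runs one VNF, at an adjustable speed $\mu_b\le\bar\mu$. Each job
is assigned to a VM on arrival and never moves.

{\bf Latency.}
A VM running $v$ with total load $\Lambda(b)$ needs
$\mu_b>\theta_v\Lambda(b)$ and has processing latency
$1/(\mu_b-\theta_v\Lambda(b))$. The latency of a request is the sum of its
processing latencies plus the largest forwarding latency of its VMs. Put
$M_{r,v}=1/(\bar\mu-\theta_v\lambda_r)>0$. Let $\ell^*(r)$ be the highest
layer with $d_\ell+\sum_vM_{r,v}\le D_r$; such a layer is assumed to exist.
The \emph{fair delay allocation} is
\begin{equation}\label{eq:fair}
D_r^v=\frac{M_{r,v}}{\sum_{u\in\Vc_r}M_{r,u}}\,(D_r-d_{\ell^*(r)}).
\end{equation}
Job $(r,v)$ must run at a layer no higher than $\ell^*(r)$, with processing
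latency at most $D_r^v$.

{\bf Cost.}
A VM in use at layer $\ell$ costs $\kappa_f^\ell+\kappa_p^\ell\mu_b$. Here
$\kappa_f^\ell>0$ is decreasing in $\ell$, and $\kappa_p^\ell\ge0$ is
non-increasing. We write $\kappa^\ell=\kappa_f^\ell+\kappa_p^\ell\bar\mu$ and
set $\kappa^L=0$.

\subsection{Problem formulation}

A job $j=(r,v)$ has \emph{work} $w_j=\theta_v\lambda_r$, \emph{margin}
$m_j=1/D_r^v$, and \emph{top layer} $\ell_j=\ell^*(r)$. Put
$c_j=\kappa^{\ell_j}$. We have $w_j+m_j\le\bar\mu$ and
$w_j\ge w_0:=\lambda_{\min}\min_v\theta_v$. A VM $b$ is feasible exactly when
its jobs belong to one VNF and
\begin{equation}\label{eq:feas}
\ell(b)\le\min_{j\in b}\ell_j,\qquad
\sum_{j\in b}w_j+\max_{j\in b}m_j\le\mu_b\le\bar\mu .
\end{equation}
Two jobs of one VNF are \emph{compatible} if
$w_j+w_k+\max\{m_j,m_k\}\le\bar\mu$.

Let $\phi(A)$ be the total VM cost of algorithm $A$ after a request sequence,
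and let $\phi(\OPT)$ be the least cost of a feasible deployment. We call $A$
\emph{asymptotically $\rho$-competitive} if for every $\eta>0$ there is a
constant $C_\eta$ with $\E\phi(A)\le(\rho+\eta)\phi(\OPT)+C_\eta$ for all
sequences. The sequence does not depend on the random choices of $A$.
Constants, including those in $O(\cdot)$, may depend on the network, on $\Vc$
and on $\lambda_{\min}$. A VM holds at most $\bar\mu/w_0$ jobs, so the number
$n$ of jobs is $O(\phi(\OPT))$.

For a given network, $\Rdet$ is the infimum of all $\rho$ such that, for every
$\Vc$ and $\lambda_{\min}$, some deterministic algorithm is asymptotically
$\rho$-competitive.

\section{Approach and Main Results}\label{sec:approach}

Consider two layers with $\kappa^0=1$ and $\kappa^1=x<1$, and VMs that run at
nearly full speed. A job with top layer 1 arrives. It may be followed by a
single compatible job, whose top layer is 0. If the first job stays on
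layer~1, the pair costs $1+x$ instead of 1. If we \emph{lift} the first job to
layer~0 and no partner arrives, we pay 1 instead of $x$. The dilemma can be
repeated indefinitely, since there are arbitrarily many pairs of jobs that are
compatible only within the pair.

Our analysis shows that it suffices to lift jobs that occupy roughly half a VM
or more. The other jobs can be rounded and packed by type.

The deterministic algorithm partitions the layers into \emph{blocks} $[u,t]$
of consecutive layers, and lifts jobs to the first layer of their block.
Define
\begin{align}
\rho^+(u,t)&=\frac{\kappa^u}{\kappa^t}
 +\max\Big\{\frac{\kappa^{t+1}}{\kappa^t},\frac7{10}\Big\},\label{eq:rp}\\
\rho^-(u,t)&=\frac{\kappa^u}{\kappa^t}
 +\max\Big\{\frac{\kappa^{t+1}}{\kappa^t},\frac{\kappa^u}{2\kappa^t}\Big\}.
\label{eq:rm}
\end{align}
Let $\rho^+$ be the minimum, over all partitions into blocks, of the largest
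$\rho^+(u,t)$ of a block. Define $\rho^-$ in the same way. Single-layer blocks
show that $\rho^-<2$ and $1.7\le\rho^+<2$. For every network we prove
\[
\rho^-\le\Rdet\le\rho^+
\]
(Theorems~\ref{thm:main} and~\ref{thm:detlb}). Maximizing over $L$-layer
networks gives $2-\Theta(2^{-L})$ (Theorem~\ref{thm:L}). Thus 2 is the best
deterministic constant that is independent of the network.

Randomization removes this barrier. Lifting a job by a small random cost
factor gives the ratio 1.89 for any number of layers
(Theorem~\ref{thm:main}), and Theorem~\ref{thm:randlb} gives a lower bound
above 1.763. A finite catalog also removes the barrier, since it rules out an
unlimited supply of mutually incompatible pairs (Theorem~\ref{thm:catalog}).

\section{The c-Lift($\delta$) Strategy}\label{sec:clift}

We first fix a rounding parameter $0<\delta\le w_0/100$.

\subsection{Algorithm description}

Let $\hat w_j$ and $\hat m_j$ be $w_j$ and $m_j$ rounded up to multiples of
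$\delta$, and put
\[
q_j=\max\{1,\lfloor(\bar\mu-\hat m_j)/\hat w_j\rfloor\}.
\]
By this definition,
\begin{equation}\label{eq:slack}
(q_j+1)(w_j+\delta)+m_j+\delta>\bar\mu .
\end{equation}
Job $j$ is \emph{large} if $q_j=1$, and \emph{small} otherwise. The
\emph{type} of a small job consists of its VNF, $\ell_j$, $\hat w_j$ and
$\hat m_j$.

Alg.~\ref{alg:clift} packs small jobs by type, and large jobs at most two per
VM. A large job that opens a VM is a \emph{host}, and one that joins a host is
its \emph{guest}. Either of the following rules determines the layer of a
host and the guests that it accepts.

{\bf Block rule.}
Fix a partition attaining $\rho^+$. A host whose top layer lies in block
$[u,t]$ opens its VM at layer $u$. It accepts jobs whose top layer lies in the
same block.

{\bf Random rule.}
A new host $j$ draws $Y_j$ independently. It equals 1 with probability $3/5$,
and is otherwise uniform on $(1,5/4]$. Hence
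\begin{equation}\label{eq:Y}
\E Y_j=1.05,\qquad \Pr[Y_j\ge z]=2-1.6z\quad(1<z\le\tfrac54).
\end{equation}
The host opens its VM at the lowest layer $\ell$ with $\kappa^\ell\le Y_jc_j$.
If $Y_j=1$, it accepts jobs $k$ with $0.8c_j\le c_k\le c_j$. If $Y_j>1$, it
accepts jobs $k$ with $c_j<c_k\le Y_jc_j$.

\begin{algorithm}[t]
\caption{c-Lift($\delta$), on arrival of job $k$}\label{alg:clift}
\begin{algorithmic}[1]
\If{$k$ is small}
 \State place $k$ on a VM of its type with fewer than $q_k$ jobs, opening one
 at layer $\ell_k$ if there is none
\ElsIf{a compatible host without a guest accepts $k$}
 \State make $k$ the guest of the earliest such host
\Else
 \State make $k$ a host, at the layer given by the rule
\EndIf
\State run the VM at the least speed allowed by~\eqref{eq:feas}
\end{algorithmic}
\end{algorithm}

\subsection{Competitive ratio analysis}

{\bf High-level description of the analysis.}
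We charge the cost of the algorithm to jobs, and add up the charges within
each VM of the optimum. Such a VM has either at most one large job or exactly
two jobs. A weighting argument handles the first case, and the two rules are
designed for the second.

The \emph{base charge} of job $j$ is
\[
\psi_j=\kappa_p^{\ell_j}w_j+(\kappa_f^{\ell_j}+\kappa_p^{\ell_j}m_j)/q_j .
\]
For a large job, this is the cost of running alone on its top layer.
By~\eqref{eq:slack}, a large job has $2w_j+m_j>\bar\mu-3\delta$, so
\begin{equation}\label{eq:psi}
c_j/2-O(\delta)\le\psi_j\le c_j .
\end{equation}
Also, if a large job runs alone at layer $\ell\le\ell_j$, then
\begin{equation}\label{eq:liftcost}
\text{its VM costs at most }\psi_j+\kappa^\ell-c_j .
\end{equation}
Indeed, the cost difference between the two layers is largest at full speed.

\begin{lemma}\label{lem:small}
c-Lift($\delta$) is feasible. Its VMs for small jobs cost at most
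$\sum_{j\text{ small}}(\psi_j+O(\delta))+O(\delta^{-2})$.
\end{lemma}
\begin{proof}
Small jobs satisfy $q_j\hat w_j+\hat m_j\le\bar\mu$. A host and its guest are
compatible, and under both rules their VM lies at or below both top layers.
So~\eqref{eq:feas} holds.

Margins within a type differ by less than $\delta$. Hence a VM with $q_j$ jobs
of one type costs at most the sum of their base charges plus $O(\delta)$. Each
of the $O(\delta^{-2})$ types has at most one other VM.
\end{proof}

\begin{lemma}\label{lem:opt}
Let $b$ be a VM of any feasible deployment, and let $\phi(b)$ be its cost. One
of the following holds.
\begin{enumerate}
\item[(i)] $b$ has at most one large job, and for all $z\in[0,0.3]$,
\[
\sum_{j\in b}\psi_j+z\sum_{j\in b\text{ large}}c_j
\le(1.7+z)\phi(b)+O(\delta).
\]
\item[(ii)] $b$ consists of two large jobs $j,k$, and
$\max\{c_j,c_k\}\le\phi(b)+O(\delta)$.
\end{enumerate}
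\end{lemma}
\begin{proof}
Let $W$ be the total work and $m$ the largest margin in $b$. Suppose first
that $b$ has two large jobs, with $w_j\le w_k$. Then
$w_j+w_k+m\ge2w_j+m_j>\bar\mu-3\delta$. No third job fits, since
$w_0>3\delta$, and $\mu_b>\bar\mu-3\delta$. As
$\ell(b)\le\min\{\ell_j,\ell_k\}$, (ii) follows.

Now let $b$ have at most one large job. By~\eqref{eq:slack},
$(q_j+1)(w_j+2\delta)>\bar\mu-m_j\ge W$ for all $j\in b$. With
$\eta=2\delta/w_0\le0.02$, this gives
\[
\sum_{j\in b}\frac1{q_j+1}\le1+\eta .
\]
We claim that $\sum_{j\in b}1/q_j\le1.7+1.2\eta$. If no job is large, the sum
is at most $1.5(1+\eta)<1.7$. Otherwise write $1/q=1.2/(q+1)+e_q$, so that
\[
e_1=0.4,\quad e_2=0.1,\quad e_3=1/30,\quad e_4=0.01,
\]
and $e_q\le0$ for $q\ge5$. The small jobs of $b$ have
$\sum1/(q_j+1)\le0.52$. If one of them has $q_j=2$, no other has $q_j\le4$,
because $1/3+1/5>0.52$. If none has $q_j=2$, at most two have $q_j\le4$. In
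both cases $\sum_je_{q_j}\le0.5$, which proves the claim.

Put $F=\kappa_f^{\ell(b)}+\kappa_p^{\ell(b)}m$ and $G=\kappa_p^{\ell(b)}W$, so
$F+G\le\phi(b)$. Since $\ell(b)\le\ell_j$ and $m_j\le m$, the claim gives
$\sum_j\psi_j\le1.7F+G+O(\delta)$. If $b$ has a large job $j$, then
$\bar\mu<2W+m+3\delta$, so $c_j\le F+2G+O(\delta)$. Finally
$1+2z\le1.7+z$, and (i) follows.
\end{proof}

We call numbers $\chi_j$, one for each large job, \emph{$\rho$-charges} if the
expected cost of the VMs for large jobs is at most $\sum_j\chi_j$, and
\begin{align}
\chi_j&\le\psi_j+(\rho-1.7)c_j+O(\delta),\label{eq:C1}\\
\chi_j+\chi_k&\le\rho\max\{c_j,c_k\}\quad\text{for compatible }j,k.
\label{eq:C2}
\end{align}

\begin{lemma}\label{lem:block}
The block rule admits $\rho^+$-charges.
\end{lemma}
\begin{proof}
Put $a=\rho^+-0.7\in[1,1.3)$. Let $j$ be a large job of block $[u,t]$.
By~\eqref{eq:rp}, $\kappa^u\le a\kappa^t\le ac_j$. If $j$ is alone, let
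$\chi_j$ be the cost of its VM. Otherwise let $\chi_j=\kappa^u/2$. These
charges cover the cost, and $\chi_j\le\kappa^u$.

For a job that is alone, \eqref{eq:C1} follows from~\eqref{eq:liftcost}. For a
paired job, it follows from $\kappa^u/2\le c_j/2+(a-1)c_j$
and~\eqref{eq:psi}.

Let $j,k$ be compatible, with $c_j\ge c_k$ and $j$ in block $[u,t]$. If $k$ is
in another block, that block starts at layer $t+1$ or higher. Then
\[
\chi_j+\chi_k\le\kappa^u+\kappa^{t+1}\le\rho^+\kappa^t\le\rho^+c_j .
\]
If $k$ is in the same block, the two jobs cannot both be alone, since the
earlier one would have accepted the later one. Then
$\chi_j+\chi_k\le1.5\kappa^u\le1.5ac_j\le(a+0.7)c_j$.
\end{proof}

\begin{lemma}\label{lem:rand}
The random rule admits $1.89$-charges.
\end{lemma}
\begin{proof}
The VM of host $j$ costs at most $(Y_j-1)c_j+\psi_j$ if $j$ stays alone,
by~\eqref{eq:liftcost}. It costs at most $(Y_j-1)c_j+c_j$ otherwise. Whether
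$j$ is a host is decided before $Y_j$ is drawn. So replacing $(Y_j-1)c_j$ by
$0.05c_j$ for every host does not change the expected total.

We distribute the resulting total as follows. A host without a guest pays
$X_j=\psi_j+0.05c_j$, and has \emph{rebate} $\Delta_j=0$. A host $j$ and its
guest $k$ have rebates $\Delta_j=\Delta_k=c_k/2$. They pay
$X_j=1.05(c_j-\Delta_j)$ and $X_k=1.05(c_k-\Delta_k)$, which add up to
$1.05c_j$. Let $\chi_j=\E X_j$. These charges cover the expected cost, and
every large job satisfies
\begin{equation}\label{eq:rebate}
X_j\le1.05(c_j-\Delta_j).
\end{equation}

A guest always has $c_k\ge0.8c_j$, where $j$ is its host. Hence every paired
job $i$ has $\Delta_i\ge0.4c_i$ and $X_i\le0.63c_i$. Together
with~\eqref{eq:psi}, this proves~\eqref{eq:C1}.

Let $j,k$ be compatible, with $j$ arriving first. Let $c$ be the larger and
$c'$ the smaller of $c_j,c_k$. By~\eqref{eq:rebate} and
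$1.05\cdot1.8=1.89$, it suffices to prove
\begin{equation}\label{eq:need}
\E[\Delta_j+\Delta_k]\ge c'-0.8c .
\end{equation}
We may assume $c'>0.8c$. Condition on all draws made before $j$ arrives. If
$j$ becomes a guest, then $\Delta_j\ge c'/2\ge c'-0.8c$. Otherwise $j$ is a
host, and there are two cases.

Suppose $c_k>c_j$ and consider the event $Y_j\ge c_k/c_j$. When $k$ arrives,
either $j$ already has a guest $i$ with $c_i>c_j$, or $j$ is available and $k$
becomes the guest of some host. Either way, $\Delta_j+\Delta_k\ge c_j/2$.
By~\eqref{eq:Y}, the expected sum is at least
$(2-1.6c_k/c_j)c_j/2=c_j-0.8c_k$.

Suppose $c_k\le c_j$ and consider the event $Y_j=1$. Again $j$ has a guest or
$k$ is a guest, so $\Delta_j+\Delta_k\ge0.4c_j$. The expected sum is at least
$0.24c_j\ge c_k-0.8c_j$. This proves~\eqref{eq:need}.
\end{proof}

\begin{theorem}\label{thm:fixed}
Let $\rho=\rho^+$ for the block rule and $\rho=1.89$ for the random rule. On
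every sequence of $n$ jobs,
\[
\E\phi(\text{c-Lift}(\delta))\le\rho\,\phi(\OPT)+O(\delta n+\delta^{-2}).
\]
\end{theorem}
\begin{proof}
Charge $\psi_j$ to each small job and $\chi_j$ to each large job. By
Lemmas~\ref{lem:small}, \ref{lem:block} and~\ref{lem:rand}, the charges cover
the expected cost up to $O(\delta n+\delta^{-2})$.

Apply Lemma~\ref{lem:opt} to a VM $b$ of the optimum. In case (i),
use~\eqref{eq:C1} and $z=\rho-1.7$. In case (ii), the two jobs are compatible,
so use~\eqref{eq:C2}. In both cases the jobs of $b$ are charged at most
$\rho\,\phi(b)+O(\delta)$. Summing over the at most $n$ VMs completes the
proof.
\end{proof}

\section{Dynamically adjusting $\delta$: Lift}\label{sec:lift}

As in~\cite{reshare}, we refine the rounding as the load grows. The refinement
here must not separate old hosts from new guests.

\subsection{Algorithm description}

Number the jobs $1,2,\dots$. Phase $i\ge0$ consists of the jobs $j$ with
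$8^i\le j<8^{i+1}$, and they are rounded with $\delta_j=2^{-i}w_0/100$. Lift
runs Alg.~\ref{alg:clift} with these values. Small jobs of different phases
have different types. Hosts remain available across phases.

\subsection{Complexity and competitive ratio analysis}

A partition attaining $\rho^+$ is found once, by dynamic programming, in
$O(L^2)$ steps. Each job then needs one pass over the layers and one over the
VMs in use.

\begin{theorem}\label{thm:main}
When requests have unlimited duration, Lift is asymptotically
$\rho^+$-competitive with the block rule, and asymptotically
$1.89$-competitive with the random rule. In both cases the additive term is
$O(\phi(\OPT)^{2/3})$.
\end{theorem}
\begin{proof}
Inequality~\eqref{eq:slack} holds for job $j$ with any $\delta\ge\delta_j$.
Hence \eqref{eq:psi} and~\eqref{eq:C1} hold with $\delta=\delta_j$, and
Lemma~\ref{lem:opt} holds with $\delta=\max_{j\in b}\delta_j$.
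Inequality~\eqref{eq:C2} does not involve $\delta$, and
Lemma~\ref{lem:small} applies to each phase separately.

The proof of Theorem~\ref{thm:fixed} therefore gives the additive term
\[
O\Big(\sum_{j\le n}\delta_j+\sum_{i:\,8^i\le n}4^i\Big)=O(n^{2/3}).
\]
Recall that $n=O(\phi(\OPT))$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We use one VNF, with $\theta_v=1$, and set $\lambda_{\min}=\xi$ for a small
$\xi>0$. Given a layer $\ell$ and an interval $[x,y]\subseteq[\xi,1.5\xi]$ with
$x<y$, the corresponding \emph{interval job} is the request with load $x$ and
target $d_\ell+1/(\bar\mu-x-y)$.

\begin{lemma}\label{lem:interval}
On any network, for small enough $\xi$, this job has top layer $\ell$. Two
interval jobs are compatible if and only if their intervals meet, and no three
can share a VM. A VM serving interval jobs at layer $\ell'$ costs between
$(1-1.5\xi/\bar\mu)\kappa^{\ell'}$ and $\kappa^{\ell'}$.
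\end{lemma}
\begin{proof}
The difference $1/(\bar\mu-x-y)-1/(\bar\mu-x)$ is positive. For small $\xi$,
it is less than every gap between forwarding latencies. So the top layer is
$\ell$, and the margin is $\bar\mu-x-y$.

By~\eqref{eq:feas}, jobs $[x,y]$ and $[x',y']$ are compatible exactly when
$x'\le y$ and $x\le y'$. Three jobs have total work at least $3\xi>x+y$.
Finally, the speed of a VM serving $[x,y]$ is at least $\bar\mu-y$.
\end{proof}

We may thus compute as if every VM at layer $\ell$ cost $\kappa^\ell$, and let
$\xi\to0$ at the end.

For each interval $I$, fix an infinite sequence of pairwise disjoint,
nondegenerate closed subintervals. A job released \emph{inside} $I$ receives
the next unused one. We start inside $I_0=[\xi,1.5\xi]$, and later release jobs
inside the intervals of earlier jobs. Then a new job is compatible only with
those earlier jobs whose intervals contain its own.

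\subsection{Deterministic algorithms}

\begin{theorem}\label{thm:detlb}
On every network, $\Rdet\ge\rho^-$.
\end{theorem}
\begin{proof}
Write $\rho=\rho^-$, and call a block \emph{good} if $\rho^-(u,t)<\rho$. Let
$U$ be the set of $p\in\{0,\dots,L\}$ such that layers $0,\dots,p-1$ can be
partitioned into good blocks. Then $0\in U$ and $L\notin U$.

For $p\notin U$, let $u(p)$ be the largest element of $U$ below $p$. The block
$[u(p),p-1]$ is not good, so at least one of the following holds:
\begin{align}
\kappa^{u(p)}+\kappa^p&\ge\rho\kappa^{p-1},\label{eq:a}\\
1.5\,\kappa^{u(p)}&\ge\rho\kappa^{p-1}.\label{eq:b}
\end{align}
For $p=L$, \eqref{eq:a} implies~\eqref{eq:b}. Let $p_0$ be the least
$p\notin U$ satisfying~\eqref{eq:b}. Every smaller $p\notin U$ then
satisfies~\eqref{eq:a}.

Fix a deterministic algorithm. We release jobs and collect them into disjoint
\emph{groups}. The VMs opened by the jobs of a group will cost at least $\rho$
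times the cost of an offline deployment of the group.

\emph{The procedure $\textsc{Force}(I,p)$.} It is called with $p\notin U$ and
$p\le p_0$. Its precondition is that every job whose interval contains $I$ is
either on a VM with two jobs or at a layer $\ge p$. It repeats these steps.
\begin{enumerate}
\item Release a job $j$ inside $I$ with top layer $p-1$. By the precondition,
the algorithm opens a new VM for it, at some layer $p'\le p-1$.
\item If $p'\in U$, return $j$. Its VM costs at least $\kappa^{u(p)}$.
\item Otherwise call $\textsc{Force}(J,p')$, where $J$ is the interval of $j$.
The precondition holds for this call. When it returns a job $k$, form the
group $\{j,k\}$.
\end{enumerate}
The group of step 3 fits on one VM at layer $p'-1$. The algorithm pays at
least $\kappa^{p'}+\kappa^{u(p')}\ge\rho\kappa^{p'-1}$ for it,
by~\eqref{eq:a}.

\emph{The main loop.} Obtain a job $j$ from $\textsc{Force}(I_0,p_0)$, and let
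$J$ be its interval. Release an identical job $j'$.

If the algorithm opens a new VM for $j'$, form the group $\{j,j'\}$. It costs
the algorithm at least $2\kappa^{p_0-1}$, and costs $\kappa^{p_0-1}$ offline.

Otherwise $j'$ joins $j$. Call $\textsc{Force}(J,p_0)$ twice to obtain jobs $k$
and $k'$, and form the group $\{j,j',k,k'\}$. Offline, the pairs $\{j,k\}$ and
$\{j',k'\}$ cost $2\kappa^{p_0-1}$. The algorithm pays at least
$3\kappa^{u(p_0)}\ge2\rho\kappa^{p_0-1}$, by~\eqref{eq:b}. In either case,
repeat the loop.

Stop after $n$ jobs, whether or not the pending calls have returned. The
recursion has depth at most $L$, so only $O(L)$ jobs are outside groups. The
algorithm therefore pays at least $\rho\,\phi(\OPT)-O(1)$, and
$\phi(\OPT)\to\infty$ with $n$.
\end{proof}

To find the worst $L$-layer network, define $x_0(\rho)=1$ and
$x_{i+1}(\rho)=\rho x_i(\rho)-1$. By induction,
\begin{equation}\label{eq:x}
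1-x_i(\rho)=(2-\rho)(1+\rho+\dots+\rho^{i-1}).
\end{equation}
So $x_i$ decreases with $i$ when $1\le\rho<2$. Moreover,
$x_i=\rho^i(1-\rho^{-1}-\dots-\rho^{-i})$ is non-decreasing in $\rho$ wherever
it is positive. Comparing the values at $\rho=1$ and $\rho=2$, we see that
there are unique $\alpha_L,\beta_L\in(1,2)$ with
\[
\alpha_L\,x_{L-1}(\alpha_L)=1.5,\qquad
(\beta_L-0.7)\,x_{L-1}(\beta_L)=1 .
\]

\begin{theorem}\label{thm:L}
Every $L$-layer network has $\Rdet\le\rho^+\le\beta_L$, and some $L$-layer
network has $\Rdet\ge\alpha_L$. As $L\to\infty$,
\[
2-\alpha_L\sim\tfrac12\,2^{-L},\qquad 2-\beta_L\sim\tfrac6{13}\,2^{-L}.
\]
\end{theorem}
\begin{proof}
Let $\rho=\beta_L$, and form blocks greedily from layer 0. A block starting at
$u$ ends at the first $t\ge u$ such that $t=L-1$ or
$\kappa^u+\kappa^{t+1}\le\rho\kappa^t$. For $u\le\ell<t$ we have
$\kappa^{\ell+1}>\rho\kappa^\ell-\kappa^u$. By induction,
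\[
\kappa^t\ge x_{t-u}(\rho)\kappa^u\ge x_{L-1}(\rho)\kappa^u .
\]
Thus $\kappa^u/\kappa^t+0.7\le\rho$. With the stopping rule and $\kappa^L=0$,
this gives $\rho^+(u,t)\le\rho$. Now apply Theorem~\ref{thm:main}.

For the lower bound, take any network with $\kappa^\ell=x_\ell(\alpha_L)$ for
$\ell<L$. These costs are positive and decreasing. Let $[0,t]$ be the first
block of a partition. If $t<L-1$, then
$(\kappa^0+\kappa^{t+1})/\kappa^t=\alpha_L$. If $t=L-1$, then
$1.5\kappa^0/\kappa^t=\alpha_L$. So $\rho^-\ge\alpha_L$, and
Theorem~\ref{thm:detlb} applies.

Finally, let $\rho$ be $\alpha_L$ or $\beta_L$. Since $0<x_{L-1}\le1$, we have
$\rho\ge1.5$, and~\eqref{eq:x} gives $2-\rho=O(1.5^{-L})$. Hence
$1+\dots+\rho^{L-2}\sim2^{L-1}$. Also $1-x_{L-1}$ tends to $1/4$ for
$\alpha_L$ and to $3/13$ for $\beta_L$. Substitute these into~\eqref{eq:x}.
\end{proof}

\subsection{Randomized algorithms}

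Let $\omega=1.7632\ldots$ be the solution of $\omega\ln\omega=1$.

\begin{theorem}\label{thm:randlb}
For every $\rho<\omega$, there are a network and a value of $\lambda_{\min}$
for which no randomized algorithm is asymptotically $\rho$-competitive.
\end{theorem}
\begin{proof}
We may assume $\rho>1$. Choose $\pi$ with $1/\omega<\pi<1/\rho$. Put
$\nu=\pi/(1-\pi)$ and $\nu_0=1/(\omega-1)$, so $\nu>\nu_0>1$.

\emph{A distribution of cost factors.} Let $Z_0$ have density $\nu_0e^{z-1}$ on
$(1,1+\ln\omega)$. Then $\E Z_0=\nu_0\omega\ln\omega=\nu_0$. For
$0\le s\le\ln\omega$, integration gives
\[
\E[(Z_0-s)\mathbf 1\{Z_0\le1+s\}]=\nu_0s .
\]
For larger $s$, the left side decreases, so it is at most $\nu_0s$.

Fix $\gamma>1$ with $\nu_0+6(\gamma-1)<\nu$, and let $Z$ be $Z_0$ rounded up
to a power of $\gamma$. Then $\E Z\le\gamma\nu_0<\nu$. Let $Y=1+s\ge1$ be a
power of $\gamma$. Since $Z_0<2$ and its density is below 3, rounding adds at
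most $6(\gamma-1)s$ to the expectation above. Therefore
\begin{equation}\label{eq:Z}
\E[Z\,\mathbf 1\{Z\le Y\}]\le(Y-1)(\nu+\Pr[Z\le Y]).
\end{equation}

\emph{A random tree.} The root has value 1. Each vertex is independently a
leaf with probability $\pi$. A vertex that is not a leaf receives children one
after another, up to and including its first leaf child. The value of a child
is the value of its parent times an independent copy of $Z$.

The $i$th child of a vertex exists with probability $(1-\pi)^i$, and these
probabilities sum to $1/\nu$. So the expected total value is
$S=\sum_{i\ge0}(\E Z/\nu)^i<\infty$, and the tree is almost surely finite. The
expected total value of the leaves is $\pi S$.

Take a network with $\kappa^\ell=\gamma^{L-1-\ell}$. In depth-first order,
release a job $j$ for each vertex of value at most $\kappa^0$, with $c_j$ equal
to that value. The root is released inside $I_0$, and any other job inside the
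interval of its parent. The expected total value $S_L$ of the released jobs
tends to $S$ as $L\to\infty$.

Offline, pair each non-leaf with its leaf child. Any job left without a
released partner runs alone. Values increase along the tree, so the expected
cost is at most $\pi S$.

\emph{The online cost.} Suppose the algorithm opens a VM of cost $Yc_j$ for job
$j$, and condition on the history so far. Let $Gc_j$ be the expected value of
the second job on this VM, taken as 0 if there is none. That job must be a
descendant of $j$, with value at most $Yc_j$. We claim that $G\le Y-1$.

If $Y\ge1/\pi$, then $G\le(1-\pi)Y\le Y-1$, because $j$ is a leaf with
probability $\pi$.

Otherwise $(1-\pi)Y<1$. The first descendant that can join $j$ is its first
child $k$ with a factor $Z\le Y$, if there is one. Adding $k$ to the VM yields
$Z\ge1$, in units of $c_j$. If the algorithm does not add $k$, further
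descendants of $j$ exist only when $k$ is not a leaf. That event is independent
of the history up to $k$, so declining yields at most $(1-\pi)Y<Z$ in
expectation. With $f=\Pr[Z\le Y]$, we obtain
\begin{align*}
G&\le\sum_{i\ge1}(1-\pi)^i(1-f)^{i-1}\,\E[Z\,\mathbf 1\{Z\le Y\}]\\
&=\frac{\E[Z\,\mathbf 1\{Z\le Y\}]}{\nu+f}\le Y-1,
\end{align*}
by~\eqref{eq:Z}. This proves the claim.

So each VM costs at least the expected total value of its jobs, and the
expected online cost is at least $S_L$. Now release $N$ independent trees
inside $I_0$. The same argument gives expected online cost at least $NS_L$,
and the expected optimum is at most $N\pi S$. Choose $L$ with
$S_L/(\pi S)>\rho$, and let $N\to\infty$.
\end{proof}

\section{Finite Service Catalogs}\label{sec:catalog}

Suppose now that $(\Vc_r,D_r)$ is determined by a service from a known finite
set. Loads remain arbitrary reals of at least $\lambda_{\min}$, and constants
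may depend on the catalog.

We treat two regimes together. In the \emph{fair} regime, a request is
satisfied if its jobs obey~\eqref{eq:feas}. In the \emph{end-to-end} regime,
it is satisfied if its total latency is at most $D_r$. The algorithm and the
optimum work in the same regime.

The end-to-end optimum can be much smaller than the fair one. For example, a
single-VNF request that just meets its target at layer $\ell^*(r)$ needs a
private VM in the fair regime. In the end-to-end regime, it may share a VM
with many others one layer below.

\subsection{Algorithm description}

A \emph{plan} for a service gives each of its VNFs $v$ a layer $\ell_v$, an
integer $q_v\ge1$, and a speed $\mu_v\le\bar\mu$. The plan \emph{suits} $r$ if
$r$ is satisfied when each job $(r,v)$ runs at layer $\ell_v$, on a VM with
speed $\mu_v$ and total load $q_v\lambda_r$. The \emph{price} of the plan is
$\sum_v(\kappa_f^{\ell_v}+\kappa_p^{\ell_v}\mu_v)/q_v$.

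Let $P(r)$ be the least price of a plan that suits $r$. Such plans have
$q_v\le\bar\mu/w_0$, and the latency conditions are closed. So the minimum is
attained, and it lies between two positive constants.

We round prices rather than delays. Fix $0<\eps\le1$. The \emph{class} of $r$
consists of its service, the layer $\ell^*(r)$, and the least integer $i$ with
$P(r)\le(1+\eps)^i$. There are $O(1/\eps)$ classes.

Among all possible requests with this service and layer, and with
$P\le(1+\eps)^i$, the \emph{leader} of the class is one of largest load. It
exists by compactness, because the loads with a given $\ell^*$ form an interval
that contains its right endpoint. The algorithm uses a cheapest plan for the
leader. For each class and each $v$, it fills VMs of layer $\ell_v$ and speed
$\mu_v$ one at a time, with $q_v$ jobs each.

Plans depend only on the system and on $\eps$, so they can be tabulated in
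advance. We do not claim that this takes time polynomial in $|\Vc|$.

\subsection{Competitive ratio analysis}

\begin{lemma}\label{lem:plan}
In both regimes, the algorithm satisfies every request and costs at most
$(1+\eps)\sum_rP(r)+O(1/\eps)$.
\end{lemma}
\begin{proof}
Let $r'$ be the leader of the class of $r$. All loads in the class are at most
$\lambda_{r'}$. So the VM of job $(r,v)$ has load at most
$(q_v-1)\lambda_{r'}+\lambda_r$. This settles feasibility in the end-to-end
regime.

In the fair regime, \eqref{eq:fair} gives
\[
\bar\mu-\theta_v\lambda_r-\frac1{D_r^v}
=(\bar\mu-\theta_v\lambda_r)
\Big(1-\frac{\sum_uM_{r,u}}{D_r-d_{\ell^*(r)}}\Big).
\]
For a fixed service and layer, both factors are nonnegative and non-increasing
in $\lambda_r$. Hence
$\theta_v\lambda_r+1/D_r^v\le\theta_v\lambda_{r'}+1/D_{r'}^v$. Since the plan
suits $r'$,
\[
\mu_v\ge\theta_v(q_v-1)\lambda_{r'}+\theta_v\lambda_r+1/D_r^v,
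\]
as required.

The plan has price at most $(1+\eps)P(r)$. The full VMs of a class cost at most
this price per request, and each class has at most $|\Vc|$ other VMs.
\end{proof}

Let $g_1=1$ and $g_{i+1}=g_i(g_i+1)$. The constant
$h_\infty=\sum_i1/g_i=1.69103\ldots$ is that of the Harmonic
algorithm~\cite{leelee}.

\begin{lemma}\label{lem:price}
In both regimes, $\sum_rP(r)\le h_\infty\,\phi(\OPT)$.
\end{lemma}
\begin{proof}
We use a classical inequality~\cite{leelee}: if $y_1\ge y_2\ge\dots$ is a
finite list of positive numbers with sum at most 1, then
\begin{equation}\label{eq:harm}
\sum_i1/\lfloor1/y_i\rfloor\le h_\infty .
\end{equation}
For completeness, we recall its proof. There is nothing to prove if
$\lfloor1/y_i\rfloor=g_i$ for all $i$. Otherwise let $i$ be the first
exception. The earlier numbers sum to at least
$\sum_{i'<i}1/(g_{i'}+1)=1-1/g_i$. So the remaining ones sum to at most
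$1/g_i$, and each has $\lfloor1/y\rfloor\ge g_i+1$. Each thus contributes at
most $y(g_i+2)/(g_i+1)$, for a total of at most $1/g_i+1/g_{i+1}$.

Now take an optimal deployment, in which job $(r,v)$ runs on VM $b$. Set
$\ell_v=\ell(b)$, $\mu_v=\mu_b$ and
$q_v=\lfloor\Lambda(b)/\lambda_r\rfloor$. This plan suits $r$, since no load
has increased. Summing over all requests,
\[
\sum_rP(r)\le\sum_b\phi(b)\sum_{(r,v)\in b}
\frac1{\lfloor\Lambda(b)/\lambda_r\rfloor}.
\]
Apply~\eqref{eq:harm} to the numbers $\lambda_r/\Lambda(b)$ of each VM.
\end{proof}

\begin{theorem}\label{thm:catalog}
For a fixed finite catalog and requests of unlimited duration, each of the two
regimes has a deterministic online algorithm of cost at most
$h_\infty\,\phi(\OPT)+O(\sqrt{\phi(\OPT)})$.
\end{theorem}
\begin{proof}
For $i=0,1,\dots$, serve the next $4^i$ requests with a fresh copy of the
algorithm and $\eps=2^{-i}$. By Lemma~\ref{lem:plan}, this copy pays the sum of
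$P(r)$ over its requests plus $O(2^i)$. These excesses add up to $O(\sqrt n)$.
Lemma~\ref{lem:price} completes the proof.
\end{proof}

\section{Numerical Examples}\label{sec:num}

Tab.~\ref{tab:L} evaluates Theorem~\ref{thm:L}. From three layers on, the
randomized guarantee of 1.89 is better than any deterministic guarantee that
holds for all $L$-layer networks.

\begin{table}[t]
\centering
\caption{Deterministic ratio on the worst $L$-layer network}\label{tab:L}
\begin{tabular}{|l|c|c|c|}
\hline
$L$ & 2 & 3 & 4\\ \hline\hline
Lower bound $\alpha_L$ (rounded down) & 1.822 & 1.924 & 1.965\\ \hline
Upper bound $\beta_L$ (rounded up) & 1.862 & 1.936 & 1.970\\ \hline
\end{tabular}
\end{table}

{\bf Reference scenarios.}
In the three-layer network of~\cite{reshare}, the costs $\kappa^\ell$ are
proportional to $(7.5,2.5,1)$. Single-layer blocks give $\rho^+=1.7$.

In its four-layer network, they are proportional to $(10,7.5,2.5,1)$, and
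single-layer blocks give $\rho^+\le7/4$. Conversely, $\rho^-(0,0)=7/4$, and
$\rho^-(0,t)\ge2$ for $t\ge1$. So $\Rdet=7/4$, and Lift is an optimal
deterministic algorithm for this network.

{\bf Geometric costs.}
Let $\kappa^\ell=x^\ell$, with $0.7\le x<1$ and $x^{L-1}(1+x)\le1.5$.
Single-layer blocks give $\rho^+\le1+x$, and every first block has
$\rho^-(0,t)\ge1+x$. So $\Rdet=1+x$, and Lift is again optimal.

\section{Related Work}\label{sec:related}

The model, the fair allocation, and the idea of refining a parameter as the
load grows are due to Einziger et al.~\cite{reshare}. An earlier competitive
analysis of VNF sharing appears in~\cite{flexshare}.
Tab.~\ref{tab:cmp} compares the closest guarantees.

With one layer, one VNF and only fixed costs, \eqref{eq:feas} is bin packing
with fragile objects~\cite{bansal}, where job $j$ has fragility $\bar\mu-m_j$.
Chan et al.~\cite{chan} studied its online version. They proved a lower bound
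of 2 for unrestricted fragilities. When the ratio between fragilities is
bounded, as it is here through $\lambda_{\min}$, they gave ratios arbitrarily
close to $7/4$. Our bound for one layer is 1.7, but our subject is the effect
of several layers, which that model does not have.

Identical fragilities give classical online bin packing. Its ratio lies between
1.54278~\cite{lower} and 1.57829~\cite{upper}, and a recent preprint reports an
upper bound of 1.57822~\cite{martin}. Theorems~\ref{thm:L}
and~\ref{thm:randlb} show that layered embedding is strictly harder. For
departing items, see~\cite{buchbinder}, where the objective is total usage
time.

Several of our tools are standard. Packing by type and
inequality~\eqref{eq:harm} come from Harmonic~\cite{leelee}, and the same
constant arises as the price of keeping large clusters of items
apart~\cite{epstein}. The weights in Lemma~\ref{lem:opt} follow the analysis of
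First Fit~\cite{johnson}. Splitting the gain of a match between its two members
is familiar from online matching~\cite{djk}, and the random lift resembles
randomized ski rental~\cite{karlin}. Adversaries that narrow an interval in
response to the algorithm are used, for example, in~\cite{lower}.

\begin{table}[t]
\centering
\caption{Asymptotic guarantees under non-decreasing load}\label{tab:cmp}
\begin{tabularx}{\columnwidth}{|X|l|l|}
\hline
Setting & Ratio & Ref.\\ \hline\hline
One layer, fixed costs & $7/4+\eps$ & \cite{chan}\\ \hline
Any network, deterministic & 2 & \cite{reshare}\\ \hline
$L$ layers, deterministic & $2-\Theta(2^{-L})$ & Thm.~\ref{thm:L}\\ \hline
Any network, randomized & 1.89 & Thm.~\ref{thm:main}\\ \hline
Finite catalog, deterministic & 1.6911 & Thm.~\ref{thm:catalog}\\ \hline
\end{tabularx}
\end{table}

\section{Conclusions and future work}\label{sec:concl}

Under a non-decreasing load, the asymptotic ratio 2 for service embedding can
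be improved on every network. With unrestricted targets, deterministic
algorithms gain $\Theta(2^{-L})$ on the worst $L$-layer network, while
randomization gains at least 0.11 for every $L$. A finite catalog permits a
deterministic ratio below 1.6911.

Three gaps remain. The best randomized ratio over all networks lies between
1.763 and 1.89. The deterministic bounds $\alpha_L$ and $\beta_L$ do not
coincide. We also have no matching lower bound for finite catalogs. Like the
theorem that they improve, our guarantees do not cover departures.

\end{document}
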